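# Building Automated Market Makers from Constant-Product Pools

Claude

*Autonomous unpublished manuscript*

## Abstract

Engel and Herlihy defined four operators on automated market makers (AMMs): projection, virtualization, sequential composition, and parallel composition. They noted that constant-product pools are not closed under composition. This paper asks what those pools generate, and at what cost. We work without fees, on a bounded range of trades, and we count pools rather than capital. For fixed $n$, every $n$-asset AMM is within $\varepsilon$ of a network of $O(\varepsilon^{-(n-1)/2}/\log(1/\varepsilon))$ three-asset constant-product pools. This order is optimal in the worst case, even if weighted and StableSwap pools with a bounded number of assets are also allowed. Networks that only pass assets forward, in fixed proportions, are much weaker. For $m\ge3$, such networks of constant-product pools with at most $m$ assets can approximate a weighted pool if and only if its output asset has weight at least $1/m$.

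## 1 Introduction

Decentralized exchanges offer many pricing formulas. Uniswap holds the product of its reserves constant, Balancer holds a weighted product constant, and Curve blends a product with a sum. These contracts can be connected to one another, so a new formula might be obtainable by wiring together old ones.

Consider an "80/20" pool with invariant $x^4y=1$, in state $(1,1)$. A deposit of $t$ units of $X$ returns $1-(1+t)^{-4}$ units of $Y$. A five-asset constant-product pool imitates it exactly, once four of its assets are bundled into a basket. Could smaller pools do the job if we used enough of them? We will see that four-asset pools cannot, even approximately, as long as deposits are split in fixed proportions and passed forward. If outputs may also be bundled or frozen, then three-asset pools approximate this AMM, and every other one.

Engel and Herlihy [7] gave a calculus for such constructions. Since constant-product pools are not closed under their operators, they passed to a large axiomatic class that is closed. We ask whether a smaller class would have done. Which AMMs can be assembled from constant-product pools? How many pools does it take?

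There are three main results, all for pools without fees.

- **One-way networks form a strict hierarchy.** Suppose assets only move forward through constant-product pools with at most $m$ assets. Then the $m$-th root of the marginal price is a concave function of trade size. This gives the exact threshold $1/m$ for approximating weighted pools (Theorem 1).

- **Three-asset pools are universal.** For fixed $n$ and trades of bounded size, every $n$-asset AMM can be approximated within $\varepsilon$ using $O(\varepsilon^{-(n-1)/2}/\log(1/\varepsilon))$ three-asset constant-product pools (Theorem 2). This is a logarithmic factor below the number of facets that polyhedral approximation needs in the worst case.

- **The count is optimal.** Some smooth AMMs need that many pools, however the network is wired and whatever real numbers are used as reserves and basket weights (Theorem 3). The proof rests on the fact that no hidden asset can carry more value than the visible trade.

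Up to approximation, then, the class chosen in [7] is the smallest closed class containing the constant-product pools.

Sections 2 and 3 fix the model and recall the operators. Section 4 treats one-way networks. Section 5 simulates circuits by pools, and Section 6 constructs small circuits. Section 7 proves the lower bound. Section 8 discusses earlier work, and Section 9 lists open questions.

## 2 Model

We write $\mathbf 1=(1,\dots,1)$, $|x|$ for the Euclidean norm, and $t^+=\max(t,0)$. The simplex of probability vectors in $\mathbb R^n$ is $\Delta$, and $Q=[-1,1]^n$. Throughout, $n\ge2$ and $d=n-1$. Implied constants depend only on $n$, and in Section 7 also on the library of pools.

### 2.1 Trading Sets

We measure reserves relative to the initial state, so positive coordinates are deposits. A *trading set* is a closed convex set $A\subset\mathbb R^n$ with $0$ on its boundary and $A+\mathbb R^n_{\ge0}=A$. It consists of the trades that the AMM accepts.

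A trading set is *regular* if it is bounded below in every coordinate and each boundary point has exactly one supporting hyperplane, whose inner normal is strictly positive. Scaled to lie in $\Delta$, this normal is the valuation for which the point is stable. The AMMs of [7] are twice differentiable and strictly convex, and their translated upper contour sets are regular trading sets.

The *weighted pool* with reserves $a_i>0$ and weights $\omega_i>0$, where $\sum_i\omega_i=1$, is the regular trading set
$$\Big\{x:\ x_i>-a_i\text{ for all }i,\quad \prod_i(1+x_i/a_i)^{\omega_i}\ge1\Big\}.$$
It is a *constant-product pool* if the weights are equal.

### 2.2 Distance

The *cost function* of a trading set $A$ is
$$C_A(x)=\min\{t:\ t\mathbf 1-x\in A\}.$$
It is the amount of every asset that one must deposit in order to withdraw $x$. It is convex and nondecreasing, with $C_A(0)=0$ and $C_A(x+t\mathbf 1)=C_A(x)+t$. Its subgradients therefore lie in $\Delta$, and $|C_A|\le1$ on $Q$.

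We say that $A$ and $B$ are *within $\varepsilon$* if $|C_A-C_B|\le\varepsilon$ on $Q$. In that case, a trade in $Q$ accepted by one is accepted by the other after a further deposit of $\varepsilon$ of each asset. Other bounded ranges reduce to $Q$ by a change of units.

## 3 Operators

In these coordinates the operators of [7] read as follows. Assets may be reordered, and every result must have at least two assets.

- *Projection* freezes an asset: $\{x:(x,0)\in A\}$.
- *Virtualization* replaces several assets by a basket with positive weights $v$: $\{(x,z):(x,zv)\in A\}$.
- *Sequential composition* passes a hidden asset from $A$ to $B$: $\{(x,y):(x,-z)\in A,\ (z,y)\in B\text{ for some }z\}$.
- *Parallel composition* splits all assets but one in fixed proportions $t\in[0,1]^{d}$: $\{(x,z+z'):(t*x,z)\in A,\ ((\mathbf 1-t)*x,z')\in B\}$. Here $*$ is the coordinatewise product.

The many-to-many compositions of [7] are combinations of these four. A *network* is an expression in the operators whose leaves are pools. We place no limit on reserves or on the number of hidden assets. Networks of two-asset pools trade only two assets, so larger pools are needed when $n\ge3$.

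Changing the unit of an asset in a network of weighted pools gives a network of the same form. By induction, the change passes down the expression and is absorbed by the reserves. Thus basket weights need not sum to one, as they do in [7].

If the last asset of a regular trading set is designated as its output, its *output function* is
$$F(x)=\sup\{y:(x,-y)\in A\}\in[-\infty,\infty).$$
Feeding an output into an input substitutes one output function into another. Virtualizing inputs with weights $(1,\dots,1)$ identifies variables.

For example, the constant-product pool with reserves $(R/\alpha,R/\beta,R)$ has output function
$$R-\frac{R}{(1+\alpha a/R)(1+\beta b/R)}.\tag{1}$$
This is at most $\alpha a+\beta b$, and tends to $\alpha a+\beta b$ locally uniformly on $\mathbb R^2$ as $R\to\infty$.

## 4 One-Way Composition

In a *one-way network*, each pool has a designated output. Sequential composition feeds the output of $A$ into an input of $B$, and keeps the output of $B$. Parallel composition adds the two outputs. Projection and virtualization are applied only to inputs.

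Fix $m\ge2$ and put $c=1+1/m$. Call a smooth function $g$ on $[0,\infty)$ with $g(0)=0$ *admissible* if either $g\equiv0$ or
$$g'>0,\qquad g''\le0,\qquad g'g'''\ge c\,(g'')^2.$$
The last inequality says that $(1/g')^{1/m}$ is concave. If $g(t)$ is the output of a trade of size $t$, then $1/g'$ is the marginal price.

**Lemma 1.** *Let $F$ be the output function of a one-way network of constant-product pools, each with at most $m$ assets. If $f_1,f_2,\dots$ are admissible, so is $F(f_1,f_2,\dots)$.*

*Proof.* When $g'>0$, the last inequality is equivalent to $g'''+2csg''+cs^2g'\ge0$ for all real $s$. Hence admissible functions are closed under sums and nonnegative multiples. By induction on the network, it is enough to treat a single pool.

After rescaling and dropping zero inputs, the output is $g=1-e^{-\Lambda}$, where $\Lambda=\sum_i l_i$ has at most $m-1$ terms $l_i=\log(1+f_i)$. We may assume there is at least one term. Put $v_i=l_i'>0$ and $b_i=-f_i''/f_i'\ge0$. Then $l_i''=-v_i(v_i+b_i)$. Since $2c\le3$,
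$$l_i'''\ge v_i(cb_i^2+3v_ib_i+2v_i^2)\ge v_i\big(c(v_i+b_i)^2+(2-c)v_i^2\big).$$
Let $P=\Lambda'=\sum_iv_i$ and $B=-\Lambda''/\Lambda'$. Write $\langle\cdot\rangle$ for the average with weights $v_i/P$. The Cauchy–Schwarz and Jensen inequalities give
$$B=\langle v+b\rangle\ge\langle v\rangle\ge\frac{P}{m-1},\qquad \frac{\Lambda'''}{\Lambda'}\ge cB^2+(2-c)\frac{P^2}{(m-1)^2}.$$
Now $g'>0$, $-g''/g'=P+B>0$, and $g'''/g'=P^2+3PB+\Lambda'''/\Lambda'$. Therefore
$$\frac{g'''}{g'}-c(P+B)^2\ge P^2\Big(1-c+\frac{3-2c}{m-1}+\frac{2-c}{(m-1)^2}\Big)=0.\qquad\square$$

**Theorem 1.** *Let $F$ be the output function of an $n$-asset weighted pool whose output has weight $\omega$. Let $m\ge2$, with $m\ge3$ if $n\ge3$. Consider one-way networks of constant-product pools with at most $m$ assets each.*

1. *If $\omega\ge1/m$, then $F$ is a limit of their output functions, uniformly on bounded sets of nonnegative inputs.*
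2. *If $\omega<1/m$, then $F$ is not a pointwise limit of their output functions on any cube $[0,\delta]^d$ with $\delta>0$.*

*Proof.* Choose units so that all reserves are $1$. Then $F(x)=1-\prod_{i\le d}(1+x_i)^{-w_i}$, where $w_i=\omega_i/\omega$ and $w=\sum_iw_i=1/\omega-1$.

Suppose $\omega\ge1/m$, so that $w\le m-1$. Let $(\xi_1,\dots,\xi_d,\xi_0)$ have the Dirichlet distribution with parameters $(w_1,\dots,w_d,m-1-w)$, omitting $\xi_0$ if $w=m-1$. We use the classical identity
$$\prod_{i=1}^d(1+x_i)^{-w_i}=\mathbb E\Big(1+\sum_{i=1}^d\xi_ix_i\Big)^{-(m-1)}.$$
To verify it, take an independent gamma variable $\gamma$ of shape $m-1$. The variables $\gamma\xi_i$ are independent gamma variables of shapes $w_i$, so both sides equal $\mathbb E\exp(-\gamma\sum_i\xi_ix_i)$.

Thus $F$ is a locally uniform limit of finite positive combinations of functions $G(\sum_i\xi_ix_i)$, with all $\xi_i>0$ and $G(u)=1-(1+u)^{-(m-1)}$. An $m$-asset pool with its inputs in one basket computes $G$. The linear form is a change of unit if $d=1$. Otherwise it is a limit of chains of the pools (1). Parallel composition and changes of unit supply the positive combinations.

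For the second claim, suppose that output functions $F_j$ converge to $F$ on $[0,\delta]^d$. By Lemma 1, the functions $g_j(t)=F_j(t\mathbf 1)$ are admissible. They converge on $[0,\delta]$ to $g(t)=1-(1+t)^{-w}$. They are concave, so $g_j'\to g'$ on $(0,\delta)$. Hence $(1/g')^{1/m}$ is concave there. It is a positive multiple of $(1+t)^{1/(m\omega)}$, so $m\omega\ge1$. $\square$

## 5 Universality

Bundling outputs lets a network compute a minimum, which breaks the invariant of Section 4.

**Lemma 2.** *For every $c\ge0$, the function $\min(a,b+c)$ is a locally uniform limit on $\mathbb R^2$ of output functions of networks of three three-asset constant-product pools.*

*Proof.* Let $s(a,z)$ be the function (1) with $\alpha=\beta=1$. Take two such pools. Feed their outputs into the two sides of a two-asset pool with reserves $(\mu,c+\mu)$, which is a projection of a three-asset pool. Virtualize the two copies of $z$ with weights $(1,1)$. The result accepts $(a,b,z)$ exactly when
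$$\big(\mu+s(a,z)\big)\big(c+\mu+s(b,z)\big)\ge\mu(c+\mu)$$
with both factors positive. Designate $z=-y$ as the output.

Since $s(a,z)\le a+z$, acceptance forces $y\le\min(a,b+c)+\mu$. Conversely, fix $\gamma>0$ and let $(a,b)$ range over a compact set. For $y=\min(a,b+c)-\gamma$ and large $R$, both factors are at least $\gamma/2$. So the trade is accepted when $\mu$ is small. $\square$

A *circuit* has inputs $x_1,\dots,x_n$ and two kinds of gates:
$$\max(a,b)\qquad\text{and}\qquad\theta a+(1-\theta)b+c\quad(0\le\theta\le1,\ c\in\mathbb R).$$
A value may be used any number of times. The function $\Gamma$ that a circuit computes is convex and nondecreasing, and $\Gamma(x+t\mathbf 1)=\Gamma(x)+t$. An affine function with slope in $\Delta$ takes $n-1$ gates.

**Lemma 3.** *Let $\Gamma$ be computed by a circuit with $s$ gates, and suppose $\Gamma(0)=0$. For every $\eta\in(0,1)$ there is a network $B$ of at most $3(s+n)$ three-asset constant-product pools with $|C_B-\Gamma|\le\eta$ on $Q$.*

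*Proof.* Discard unused gates, and append $n$ gates with $\theta=1$ so that every input is connected to the output. The function $\Phi(x)=-\Gamma(-x)$ has a circuit of the same shape with $\min$ in place of $\max$. Subtract from each gate its value at $x=0$. The gates now have the forms $\theta a+(1-\theta)b$ and $\min(a,b+c)$ with $c\ge0$. By (1) and Lemma 2, each is a locally uniform limit of output functions of networks with at most three pools.

Start with the network for the last gate, and label its input assets by the circuit nodes they represent. Process the other gates in reverse topological order. For each gate, virtualize all assets carrying its label into one, and feed that asset from the gate's own network. Finally merge the assets labelled by each $x_i$.

The resulting output function $\widetilde\Phi$ is computed by the circuit with each gate replaced by its approximation. We can therefore arrange that $|\widetilde\Phi-\Phi|<\eta$ on $[-3,3]^n$. Freeze the output to obtain $B=\{x:\widetilde\Phi(x)\ge0\}$.

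For $x\in Q$ and $t=\Gamma(x)\pm\eta$ we have $\Phi(t\mathbf 1-x)=\pm\eta$. So $t\mathbf 1-x$ lies in $B$ for the plus sign and outside $B$ for the minus sign. $\square$

A cost function is the supremum of its tangents, so Lemma 3 already shows that every trading set can be approximated. We turn to the number of pools.

## 6 Sharing Pools

Approximating a convex function of $d$ variables by a maximum of tangents takes order $\varepsilon^{-d/2}$ tangents in the worst case. To do better, we cut the function into blocks and describe each block by a word from a small dictionary. Distant blocks with the same word can share gates. Sharing creates unwanted cross terms, and curvature keeps them below the target. Points without enough curvature are handled separately.

### 6.1 A Dictionary

We use two classical facts about Hausdorff approximation of compact convex subsets of a fixed ball in $\mathbb R^{d+1}$. These sets have an $\eta$-net with $2^{O(\eta^{-d/2})}$ members [3]. Each of them is within $\eta$ of a polytope with $O(\eta^{-d/2})$ vertices [4].

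**Lemma 4.** *There is a constant $c\ge1$ such that for every $\nu\ge1$ there is a dictionary of at most $2^{c\nu^d}$ words with the following properties. A word is a set of at most $c\nu^d$ probability vectors $(\theta_0,\dots,\theta_{d+1})$ with all $\theta_i\ge1/c$. Every nonempty compact convex $Z\subset\mathbb R^{d+1}$ has a word $W$ and corners $z_0,\dots,z_{d+1}\in Z+c(Z-Z)$ such that $P=\operatorname{conv}\{\sum_i\theta_iz_i:\theta\in W\}$ satisfies*
$$P\subseteq Z\subseteq P+\nu^{-2}(Z-Z).$$

*Proof.* The conclusion is preserved by affine maps, and a lower-dimensional $Z$ is a projection of a prism over it. By John's theorem we may therefore assume $\mathbb B\subseteq Z\subseteq(d+1)\mathbb B$, where $\mathbb B$ is the unit ball.

Put $\eta=\nu^{-2}/2$. The two facts give a fixed list of $2^{O(\nu^d)}$ polytopes with $O(\nu^d)$ vertices each, one of which, $\Pi$, is within $\eta$ of $Z$. Let $P=\Pi/(1+\eta)$. Since $\Pi\subseteq Z+\eta\mathbb B\subseteq(1+\eta)Z$, we have $P\subseteq Z$. Also
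$$Z\subseteq(1+\eta)P+\eta\mathbb B\subseteq P+2\eta Z\subseteq P+\nu^{-2}(Z-Z).$$
For the corners, take the vertices of a fixed simplex containing $(d+1)\mathbb B$ in its interior. The word lists the barycentric coordinates of the vertices of $P$. $\square$

### 6.2 Blocks

Fix a cost function $C$ and a sufficiently small $\varepsilon$. Set
$$L=\log(1/\varepsilon),\quad M=\varepsilon^{-d/2}/L,\quad \nu=(c_0L)^{1/d},\quad r=\nu\sqrt\varepsilon,\quad T=L^2,\quad\kappa=L^{2d+1}.$$
Here $c_0>0$ is a constant small enough that the dictionary has at most $\varepsilon^{-1/16}$ words. Our budget is $O(M)$ gates. Note that $r^{-d}=O(M)$.

Let $V$ and $H$ be the hyperplanes in $\mathbb R^n$ with coordinate sums $0$ and $1$. Let $S$ be an $\varepsilon$-net of size $O(\varepsilon^{-d})$ in the orthogonal projection of $Q$ onto $V$. For each $x\in S$, fix a subgradient $p_x\in\Delta$ and the tangent $\ell_x(y)=C(x)+p_x\cdot(y-x)$. For $x,y\in S$, convexity gives
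$$0\le C(y)-\ell_x(y)\le(y-x)\cdot(p_y-p_x).\tag{2}$$

A function *serves* $x\in S$ if it is at most $C$ on all of $S$ and at least $C(x)-O(\varepsilon)$ at $x$. It is enough to serve every point of $S$ using $O(M)$ gates in total. Indeed, let $\Gamma$ be the maximum of the serving functions. Then $\Gamma-C$ is 2-Lipschitz and constant along $\mathbf 1$, so $|\Gamma-C|=O(\varepsilon)$ on $Q$.

Fix an orthonormal basis $e_1,\dots,e_d$ of $V$. Use it to partition $V$ and $H$ into grids of cubes of side $r$, called *point cells* and *slope cells*. A *block* is a nonempty set consisting of all $x\in S$ in a given point cell with $p_x$ in a given slope cell. A point cell is *crowded* if it contains more than $\varepsilon^{-3d/8}$ blocks.

**Lemma 5.** *There are $O(M)$ blocks. The points of $S$ in crowded cells are served by $O(M)$ tangents.*

*Proof.* By (2),
$$|x-y|^2+|p_x-p_y|^2\le|(x+p_x)-(y+p_y)|^2.$$
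So the points with $x+p_x$ in a given cube of side $r$ belong to $O(1)$ blocks. The vectors $x+p_x$ lie in a bounded part of $H$, so there are $O(r^{-d})$ blocks. In particular there are $O(\varepsilon^{-d/8})$ crowded cells.

Within one point cell, the vectors $x/\sqrt r+\sqrt r\,p_x$ lie in a $d$-dimensional set of diameter $O(\sqrt r)$. Split it into $O((r/\varepsilon)^{d/2})$ parts of diameter at most $\sqrt\varepsilon$. For $x,y$ in the same part, $(y-x)\cdot(p_y-p_x)\le\varepsilon$, so one tangent serves the whole part. The total is $O(\varepsilon^{-3d/8}\sqrt L)=O(M)$. $\square$

### 6.3 Exceptional Points

Call $x\in S$ *flat* if some $y\in V$ has $|y-x|=T\sqrt\varepsilon$ and $C(y)-\ell_x(y)\le\varepsilon$.

**Lemma 6.** *The flat points are served by $O(M)$ tangents.*

*Proof.* For $z\in H$, let $v_z$ minimize $C(v)+|z-v|^2/2$ over $v\in V$. Then $z-v_z$ differs from a subgradient of $C$ at $v_z$ by a multiple of $\mathbf 1$. Both have coordinate sum $1$, so they are equal. Let $\tau_z$ be the tangent at $v_z$ with this slope.

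Let $x$ be flat, with witness $y$. Consider $z=p_x+a+w$, where $a$ lies on the half of the segment $[x,y]$ nearer to $x$, and $w\in V$ has $|w|\le\sqrt\varepsilon$. The affine function $\alpha=\tau_z-\ell_x$ has slope $s=a+w-v_z$, and $\alpha(v_z)\ge0$. Thus
$$\alpha(a)\ge s\cdot(s-w)\ge-\varepsilon/4,\qquad \alpha(2a-x)\le(C-\ell_x)(2a-x)\le\varepsilon.$$
It follows that $\alpha(x)=2\alpha(a)-\alpha(2a-x)\ge-3\varepsilon/2$, so $\tau_z$ serves $x$.

These $z$ fill a set of volume $\Omega(T\varepsilon^{d/2})$ inside a fixed ball of $H$. Sample $O(L/(T\varepsilon^{d/2}))=O(M)$ points independently and uniformly from that ball. With a large enough implied constant, a union bound over $S$ shows that their tangents serve every flat point with positive probability. $\square$

Define the convex, $O(1)$-Lipschitz function
$$h(q)=\max_{y\in S}\big(q\cdot y-C(y)\big),\qquad q\in H.$$
Let $K\ge d$ be an integer constant, to be fixed in Section 6.4. For a slope cell that meets $\Delta$ and has center $p$, put
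$$X_p=\operatorname{conv}\{p\pm Kre_j:\ j\le d\},\qquad\sigma(p)=\sum_{j=1}^d\big(h(p+Kre_j)+h(p-Kre_j)-2h(p)\big).$$
The cell is *smooth* if $X_p\subseteq\Delta$ and $\sigma(p)\le\kappa r^2$. Otherwise it is *rough*.

**Lemma 7.** *The points $x\in S$ that are not flat and have $p_x$ in a rough cell are served by $O(M)$ affine functions with slopes in $\Delta$.*

*Proof.* The second differences in $\sigma$ are nonnegative. Along a row of centers in direction $e_j$, the $j$-th second differences telescope to $O(r)$. There are $O(r^{1-d})$ rows, so $\sum_p\sigma(p)=O(r^{2-d})$. Only $O(r^{1-d})$ cells meeting $\Delta$ have $X_p\not\subseteq\Delta$. Hence there are $O(r^{-d}(1/\kappa+r))$ rough cells.

Take a maximal $(\sqrt\varepsilon/T)$-separated subset of the slopes $p_x$ in question. Each cell contributes $O((rT/\sqrt\varepsilon)^d)$ slopes, so the subset has size
$$O\big(\varepsilon^{-d/2}T^d(1/\kappa+r)\big)=O(M).$$

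If $x$ is not flat, convexity gives $C(y)-\ell_x(y)\ge(\sqrt\varepsilon/T)|y-x|-\varepsilon$ for all $y\in V$. So $|q-p_x|\le\sqrt\varepsilon/T$ implies $h(q)\le q\cdot x-C(x)+\varepsilon$. The function $y\mapsto q\cdot y-h(q)$ then serves $x$. $\square$

### 6.4 Good Blocks

Call a block *good* if its slope cell is smooth and its point cell is not crowded. Lemmas 5–7 serve every point outside the good blocks.

Affine functions with slope in $H$ form an affine space of dimension $d+1$. For a block $\beta$, apply Lemma 4 to $Z_\beta=\operatorname{conv}\{\ell_x:x\in\beta\}$. This gives a word, a polytope $P_\beta$, and corners $z_{\beta,0},\dots,z_{\beta,d+1}$, which are themselves affine functions. Fix a representative $x_\beta\in\beta$.

By (2), at every $x\in\beta$, every member of $Z_\beta$ takes a value in $[C(x)-dr^2,\,C(x)]$. Hence each corner is within $O(r^2)$ of $C$ at $x_\beta$. Its slope is within $O(r)$ of the center $p$ of the slope cell. These constants do not depend on $K$. Fix $K$ so large that $X_p$ contains the ball of radius $r$ in $H$ about each corner's slope. In particular, the corners of good blocks have slopes in $\Delta$.

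**Lemma 8.** *If $z$ is a corner of a good block $\beta$, then for all $y\in S$,*
$$z(y)\le C(y)+5\kappa r^2-r|y-x_\beta|.$$

*Proof.* Write $x=x_\beta$, and let $g$ be an affine minorant of $h$ with $g(p)=h(p)$. The nonnegative values of $h-g$ at the vertices of $X_p$ sum to $\sigma(p)$. So $h\le g+\kappa r^2$ on $X_p$. Consider the affine function
$$\alpha(q)=g(q)+\kappa r^2-q\cdot x+C(x).$$
It is nonnegative on $X_p$, because $h(q)\ge q\cdot x-C(x)$. Equality holds in this last inequality at $q=p_x$, so $\alpha(p_x)\le\kappa r^2$.

Since $K\ge d$, we have $2p_x-p\in X_p$, and therefore $\alpha(p)\le2\alpha(p_x)$. Since $X_p$ is symmetric about $p$, it follows that $\alpha\le2\alpha(p)\le4\kappa r^2$ on $X_p$. Thus for $q\in X_p$ and $y\in S$,
$$q\cdot y-C(y)\le h(q)\le q\cdot x-C(x)+4\kappa r^2.$$
Take $q$ to be the slope of $z$ plus a vector of length $r$ in the direction of $y-x$. This gives
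$$z(y)\le C(y)+4\kappa r^2-r|y-x|+\big(z(x)-C(x)\big).$$
The last term is $O(r^2)$, which is at most $\kappa r^2$ for small $\varepsilon$. $\square$

**Lemma 9.** *The good blocks are served by $O(M)$ gates.*

*Proof.* Color the point cells periodically with $O(\kappa^d)$ colors, so that distinct cells of one color are at least $10c\kappa r$ apart. Here $c$ is the constant of Lemma 4. Number the blocks within each point cell. Group the good blocks by word, color, and number. There are $O(\varepsilon^{-1/16}\kappa^d\varepsilon^{-3d/8})=O(\varepsilon^{-7d/16}\kappa^d)$ groups.

For a group $\mathcal G$ with word $W$, compute
$$\Gamma_{\mathcal G}=\max_{\theta\in W}\ \sum_{i=0}^{d+1}\theta_i\max_{\beta\in\mathcal G}z_{\beta,i}.$$
The inner maxima are computed once, at $O(1)$ gates per block. The rest takes $O(L)$ gates per group. The total is $O(M)$.

The function $\Gamma_{\mathcal G}$ is the maximum of the terms $\sum_i\theta_iz_{\beta_i,i}$ with $\theta\in W$ and $\beta_i\in\mathcal G$. If all $\beta_i$ equal $\beta$, the term lies in $Z_\beta$ and is at most $C$. Otherwise each $y\in S$ is at least $5c\kappa r$ away from some $x_{\beta_i}$. Since $\theta_i\ge1/c$, Lemma 8 bounds the term at $y$ by
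$$C(y)+5\kappa r^2-\frac rc\cdot5c\kappa r=C(y).$$
So $\Gamma_{\mathcal G}\le C$ on $S$.

Finally let $x\in\beta\in\mathcal G$. Since $\ell_x\in P_\beta+\nu^{-2}(Z_\beta-Z_\beta)$, some vertex of $P_\beta$ has value at least $C(x)-\nu^{-2}dr^2=C(x)-d\varepsilon$ at $x$. That vertex is one of the terms of $\Gamma_{\mathcal G}$. $\square$

**Theorem 2.** *Fix $n\ge2$. For all sufficiently small $\varepsilon$, every trading set on $n$ assets is within $\varepsilon$ of a network of*
$$O\!\left(\frac{\varepsilon^{-(n-1)/2}}{\log(1/\varepsilon)}\right)$$
*three-asset constant-product pools. The network uses only projection, virtualization, and sequential composition.*

*Proof.* Lemmas 5–9 give a circuit $\Gamma$ with $O(M)$ gates and $|\Gamma-C|=O(\varepsilon)$ on $Q$. In particular $\Gamma(0)=O(\varepsilon)$. Apply Lemma 3 to $\Gamma-\Gamma(0)$ with $\eta=\varepsilon$, and divide $\varepsilon$ by a constant. $\square$

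## 7 Counting Networks

A network of $N$ pools has $O(N)$ real parameters. This alone gives no lower bound, since a real number can store many bits and a deep network might read them. We show that, in suitable units, only $O(\log(N/\varepsilon))$ bits per pool matter.

A *library* is a collection of regular trading sets with at most $k$ assets each, where $k\ge3$ is fixed. It must be described by finitely many first-order formulas over $(\mathbb R,+,\times,<,\exp)$ with real parameters. For example, all constant-product, weighted, and StableSwap pools with at most $k$ assets, in all initial states, form a library. In this section the leaves of a network are members of a library.

### 7.1 Hidden Prices

The *join* of $A$ and $B$ is $\{(x,y,z+z'):(x,z)\in A,\ (y,z')\in B\}$. Sequential composition is a join followed by a projection. Parallel composition is a join followed by virtualizations, with a projection instead wherever $t_i\in\{0,1\}$. Baskets can be formed two assets at a time. So every network can be rewritten using joins, projections, and virtualizations of two assets.

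**Lemma 10.** *These three operations preserve regularity.*

*Proof.* Projection and virtualization have the form $A'=J^{-1}(A)$. Here $J$ is a nonnegative matrix, and each coordinate of $x$ is a positive multiple of some coordinate of $Jx$. So $A'$ is closed, convex, upward closed, and bounded below. The point $J\mathbf 1$ is interior to $A$, since a strictly positive normal there would separate it from $0\in A$. By the chain rule [18, Theorem 23.9], the normals of $A'$ at $x$ are exactly the vectors $J^{\mathsf T}\lambda$ with $\lambda$ normal to $A$ at $Jx$. Regularity follows.

A join is convex, upward closed, and bounded below. It is closed because $A$ and $B$ are closed and bounded below. A vector $(p,q,\lambda)$ is minimized over the join at $(x,y,z+z')$ exactly when $(p,\lambda)$ is minimized over $A$ at $(x,z)$ and $(q,\lambda)$ is minimized over $B$ at $(y,z')$. If the vector is nonzero, one of these two is nonzero and hence strictly positive. Then $\lambda>0$, so both are strictly positive, and $\lambda$ determines them. Matching the last coordinates of the two normals at $0$ shows that $0$ is a boundary point. $\square$

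Call the pools and operations of the rewritten network its *gates*. A pool creates one *wire* per asset. A join or virtualization consumes two wires $a,b$ and creates a wire $c$. A projection consumes one wire $a$. The *open* wires of a subexpression are those it creates but does not consume. The open wires of the whole network are *external*. Each operation reduces the number of open wires by one, so $N$ pools give at most $(k+1)N$ gates and $2kN$ wires.

A *flow* assigns amounts $u_e$ to the wires, subject to the middle column of this table. The zero assignment is a flow.

| Gate | Amounts | Prices |
|---|---|---|
| pool $P$ | $u_P\in P$ | $\lambda_P$ is an inner normal at $u_P$ |
| join | $u_c=u_a+u_b$ | $\lambda_a=\lambda_b=\lambda_c$ |
| virtualization | $u_a=v_au_c,\ u_b=v_bu_c$ | $\lambda_c=v_a\lambda_a+v_b\lambda_b$ |
| projection | $u_a=0$ | no condition |

Let $x$ be a boundary point of the network, with valuation $p\in\Delta$. Apply the description of normals in Lemma 10 from the root downward. This gives a flow $u$ and prices $\lambda_e>0$ that satisfy the whole table and equal $x$ and $p$ on the external wires.

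For any assignment $u'$, put $w_e=\lambda_e(u'_e-u_e)$. The *surplus* of a gate is the sum of $w_e$ over the wires it creates, minus the sum over those it consumes. If $u'$ satisfies a gate's condition on amounts, the table shows that its surplus is nonnegative. The surpluses in a subexpression add up to the sum of $w_e$ over its open wires.

**Lemma 11.** *If $u'$ is a flow with external values $x'$, then every wire satisfies*
$$\lambda_e|u'_e-u_e|\le\|x'-x\|_\infty.$$

*Proof.* For a subexpression $E$, let $\pi(E)$ be the sum of $w_e^+$ over its open wires. The sum of $w_e$ over these wires is nonnegative, so each of them has $|w_e|\le\pi(E)$. For the whole network,
$$\pi=\sum_ip_i(x_i'-x_i)^+\le\|x'-x\|_\infty.$$
Every wire is open in some subexpression. It therefore suffices to show that $\pi$ does not decrease on the way to the root.

A projection removes a wire with $w_a=0$. In a virtualization, $w_a$ and $w_b$ have the same sign and $w_c=w_a+w_b$. Neither operation changes $\pi$.

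Suppose $E$ is joined to $F$, along wire $a$ of $E$ and wire $b$ of $F$. The new value is
$$\pi(E)-w_a^++\big(\pi(F)-w_b^+\big)+(w_a+w_b)^+.$$
The open wires of $F$ have nonnegative sum, so $\pi(F)-w_b^+\ge(-w_b)^+$. Since $(-w_b)^++(w_a+w_b)^+\ge w_a^+$, the new value is at least $\pi(E)$. $\square$

### 7.2 The Lower Bound

**Lemma 12.** *For $0<\varepsilon<1/2$, the $n$-asset networks of at most $N$ pools from a fixed library fall into $2^{O(N\log(N/\varepsilon))}$ classes, such that networks in the same class are within $\varepsilon$.*

*Proof.* For $x\in Q$, the point $\hat x=C(x)\mathbf 1-x\in[-2,2]^n$ is on the network's boundary. Choose a flow $u(x)$ and prices $\lambda(x)$ for it. Put $U_e=2$ on external wires, and $U_e=\sup_{y\in Q}|u_e(y)|$ on the others. Apply Lemma 11 to the flow $u(y)$ and to the zero flow. This gives $\lambda_e(x)|u_e(y)|\le4+2$. Hence every $U_e$ is finite, and
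$$\lambda_e(x)\,U_e\le6\qquad\text{for all wires }e\text{ and all }x\in Q.\tag{3}$$

For a gate $G$ with $j\le k$ wires, let $R_G$ be the set of $\bar u\in[-1,1]^j$ such that $(U_e\bar u_e)_e$ satisfies the gate's condition on amounts. Let $\eta=\varepsilon/(6k(k+1)N)$. The *trace* of $G$ is the set of cubes in a grid of side $\eta$ that meet $R_G$.

We claim that only $(1/\eta)^{O(1)}$ traces are possible. The sets $\{a:R_G\cap(a+[0,\eta]^j)\ne\emptyset\}$ belong to finitely many definable families, whose parameters are $\eta$, the $U_e$, and the parameters of the gate. The real exponential field is o-minimal [21], and every definable family in an o-minimal structure has finite VC dimension [13]. The Sauer–Shelah lemma, applied to the grid points, proves the claim.

Put two networks in the same class if they have the same gate types, the same wiring (including the order of external wires), and the same traces. There are $2^{O(N\log(2N))}$ wirings, so the number of classes is as stated.

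Take two networks in one class, and mark the second by primes. Fix $x\in Q$. Let $\bar u_e=u'_e(x)/U'_e$, with $\bar u_e=0$ if $U'_e=0$. In the first network, consider the assignment $U_e\bar u_e$, for which
$$w_e=\lambda_e(x)\big(U_e\bar u_e-u_e(x)\big).$$
At each gate, $\bar u$ restricts to a point of $R'_G$. Since the traces agree, that point is within $\eta$ in every coordinate of a point of $R_G$. Points of $R_G$ give nonnegative surplus. By (3), the surplus of our assignment at $G$ is therefore at least $-6k\eta$.

Sum over all gates. On external wires $U_e=U'_e$, so the sum is $p\cdot(\hat x'-\hat x)=C'(x)-C(x)$, where $p$ is the valuation at $\hat x$. Thus $C'(x)-C(x)\ge-6k(k+1)N\eta=-\varepsilon$. Exchanging the networks finishes the proof. $\square$

**Theorem 3.** *Fix $n\ge2$ and a library. For all sufficiently small $\varepsilon$, there is a smooth $n$-asset AMM satisfying the axioms of [7] such that every network within $\varepsilon$ of it uses*
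$$\Omega\!\left(\frac{\varepsilon^{-(n-1)/2}}{\log(1/\varepsilon)}\right)$$
*pools from the library.*

*Proof.* The constant-product pool with unit reserves is the epigraph of $\varphi(x)=\prod_{i\le d}(1+x_i)^{-1}-1$. Fix a smooth bump function $\psi\ge0$ with maximum $1$, supported inside $(0,1)^d$. Place $\lfloor1/\rho\rfloor^d$ cubes of side $\rho$ in $[0,1]^d$, with disjoint interiors and lower corners $a_j$. For each set $I$ of these cubes, let
$$\varphi_I(x)=\varphi(x)+\gamma\rho^2\sum_{j\in I}\psi\big((x-a_j)/\rho\big).$$
If the constant $\gamma>0$ is small, then $\varphi_I$ has a positive definite Hessian and negative partial derivatives, and $\varphi_I(0)=0$. Its epigraph $A_I$ is thus an AMM in the sense of [7].

Suppose $a$ is the peak of a bump in $I\setminus I'$. The point $b=(a,\varphi(a))$ lies in $Q$ and on the boundary of $A_{I'}$, so $C_{A_{I'}}(-b)=0$. On the other hand, $b+t\mathbf 1\in A_I$ requires $t>0$ and
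$$\varphi(a)+t\ge\varphi_I(a+t\mathbf 1)\ge\varphi(a)+\gamma\rho^2-O(t).$$
So $C_{A_I}(-b)=\Omega(\rho^2)$. Take $\rho$ to be a large constant times $\sqrt\varepsilon$. We obtain $2^{\Omega(\varepsilon^{-d/2})}$ AMMs, no two of which are within $3\varepsilon$.

If each is within $\varepsilon$ of a network of at most $N$ pools, these networks lie in different classes of Lemma 12. Hence $N\log(N/\varepsilon)=\Omega(\varepsilon^{-d/2})$, which gives the bound. $\square$

## 8 Related Work

Engel and Herlihy [7] introduced the operators and studied closure and stable points. Their sequel [8] examines loss and slippage under composition. Our concern is the converse problem of building a given AMM from fixed parts.

Angeris, Evans, and Chitra [2] construct a single trading function with a prescribed payoff. Angeris *et al.* [1] describe AMMs as convex sets and give composition rules. One of their rules is intersection, which they regard as a theoretical operation rather than one for deployed pools. Lemma 2 approximates it with ordinary pools. Frongillo, Papireddygari, and Waggoner [9] relate AMMs to the cost functions of prediction markets.

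The closest quantitative result we know is due to Milionis, Moallemi, and Roughgarden [15]. They give tight trade-offs for approximating two-asset demand curves by nonnegative combinations from a fixed basis. Their error measure differs from ours, so the exponents are not directly comparable. Theorems 2 and 3 allow any fixed number of assets, hidden assets, arbitrary depth, and pools chosen to suit the target.

The classical rate $\varepsilon^{-d/2}$ for polyhedral approximation is due to Dudley [6] and to Bronshtein and Ivanov [4]. The bump construction in Theorem 3 is the standard one from metric entropy [3, 6], and the map $x\mapsto x+p_x$ is Minty's [16]. Our circuits are a form of the monotone maxout networks and tropical circuits studied in [10, 11], where the emphasis is on high dimension. Park and Kim [17] obtain Sobolev approximation rates for input-convex networks from maxima of affine functions.

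Saving a logarithm with a dictionary, and matching the saving by counting, goes back to Shannon [20] and Lupanov [14]. Yarotsky [22] used a dictionary for ReLU networks, in which subtraction is available. The idea that distant parts of a convex boundary can share one description appears in work of Kwan, Sauermann, and Zhao [12] on extension complexity.

Rescaling before counting follows Rothvoss [19]. Some such argument is needed, since deep ReLU networks can beat the entropy count by reading many bits from one weight [23]. The summation of surpluses in Section 7 is a form of Tellegen's theorem, and Lemma 11 is analogous to the no-gain theorems for resistor networks.

For $m=2$, the inequality in Lemma 1 says that the Schwarzian derivative is nonnegative. This case is familiar from Löwner's theory of monotone matrix functions [5].

## 9 Conclusions

Under the four operators, three-asset constant-product pools approximate every AMM on bounded trades. For fixed $n$, the worst-case number of pools is $\Theta(\varepsilon^{-(n-1)/2}/\log(1/\varepsilon))$. In one-way networks, by contrast, each additional asset per pool strictly enlarges what can be approximated.

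Several questions remain. Our construction uses very deep and very shallow pools, and we do not know how the count changes when capital is limited or every pool charges a fee. Theorem 1 decides which weighted pools are limits of one-way networks, but it does not describe all such limits. Finally, the lower bound is a worst-case statement, and particular formulas such as StableSwap may need far fewer pools.
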